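\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\pmm}{\mathrm{PMM}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\textbf{A direct proof of a corrected limit theorem for predictive mean matching under noninformative sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive mean matching replaces a missing outcome by that of the respondent with the nearest fitted mean. Yang and Kim (2017) stated a central limit theorem for the resulting estimator of a population mean and sketched a proof by Le Cam's third lemma. We give a short direct proof of a corrected statement. It covers noninformative designs with a vanishing sampling fraction, under moment and smoothness conditions, a design central limit theorem and the convergence of certain sample averages. The fitted parameter is used without rounding when the outcome distribution has a smooth component. Otherwise it is rounded to a fine grid, as the technique behind the original sketch requires. The variance is the original one for least squares with equal inclusion probabilities and constant error variance, but differs in general. Counterexamples show that the uncorrected statement is false.
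\end{abstract}

\section*{1. Introduction}

Predictive mean matching (Rubin, 1986; Little, 1988) is a hot deck method for item nonresponse. A regression model is fitted to the respondents, and each nonrespondent receives the outcome of the respondent whose fitted mean is closest to its own. The imputed estimator is hard to analyze because it is a step function of the fitted parameter, which is computed from the same outcomes.

For a known matching variable, large sample theory was developed by Chen and Shao (2000) and Abadie and Imbens (2006). Abadie and Imbens (2016) treated an estimated propensity score with the method of Andreou and Werker (2012). That method rounds the estimated parameter to a grid of mesh $\eta n^{-1/2}$, and lets $\eta\to0$ after the sample size $n\to\infty$. Galvao et al.\ (2026) use such rounding for quantile effects. Zeng et al.\ (2026) combine it with a process continuity argument for a bias-corrected double score estimator. For predictive mean matching, the main result is Theorem 2 of Yang and Kim (2017). Their sketch constructs an auxiliary parametric model, proves a martingale central limit theorem under local alternatives using bounds of Abadie and Imbens (2006), and applies Le Cam's third lemma. For the substitution of the estimated parameter it refers to Andreou and Werker (2012). Our comparisons are with this preprint; a journal version is Yang and Kim (2020).

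We replace those steps by three elementary ones. First, a nonrespondent is separated from its donor only by other nonrespondents, and runs of nonrespondents have geometric tails. This gives the bounds on the matches. Second, for a nonrandom parameter the estimator is a weighted sum of conditionally independent outcomes. Lyapunov's theorem applies, and a Taylor expansion gives the mean. Third, a small shift of the outcomes hardly changes their law, but moves the fitted parameter smoothly. Averaging over the shift turns the random parameter into a variable of integration, to which the second step applies.

The conditioning in the second step is that of Abadie and Imbens (2006). The third step adapts the principle that equivariance and a smooth likelihood strengthen weak convergence of an estimator to convergence in total variation (Boos, 1985; Jeganathan, 1987). We use no theorem from these papers.

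The statement of Yang and Kim (2017) is false as printed, so what we prove is a corrected version. The variance needs an additional term, which vanishes whenever the key display of their sketch is valid. The design must be noninformative, and the convergence of sample averages used in their sketch must be assumed. Finally, we treat the unrounded estimator when the outcome distribution has a smooth component, and the rounded estimator without this condition. A counterexample accompanies each of these four amendments.

Section 2 gives the notation. Section 3 states the theorems and compares them with the original, and Section 4 concludes. The proofs of the theorems occupy Sections A1 and A2 of the Appendix. Sections A3 and A4 concern only the assumptions.

\section*{2. Basic Set-up}

The finite population consists of $N$ independent copies $(x_i,y_i,\delta_i)$ of $(x,y,\delta)$, where $\delta$ indicates response. The target is $\mu=N^{-1}\sum_{i=1}^Ny_i$. A sample $A$ of nonrandom expected size $n$ is drawn with inclusion probabilities $\pi_i$, and $n\to\infty$ with $N$. Let $A_R$ and $A_M$ be its respondents and nonrespondents, and put $\omega_i=(N\pi_i)^{-1}$. Sums and maxima without a range are over $i\in A$.

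\begin{assumption}[Response mechanism]\label{a:mar}
For some $\epsilon>0$, $\pr(\delta=1\mid x,y)=p(x)>\epsilon$ almost surely.
\end{assumption}

The model is $E(y\mid x)=m(x;\beta^*)$ with $\beta^*\in\mathbb R^d$. Write $e=y-m(x;\beta^*)$ and $\sigma^2(x)=\var(y\mid x)$. The estimator is computed as follows.

\begin{description}
\item[Step 1.] For a given $\mathbb R^d$-valued function $g$, obtain $\hat\beta$ from
\begin{equation}\label{eq:score}
S_N(\beta)=n^{1/2}\sum\omega_i\delta_ig(x_i;\beta)\{y_i-m(x_i;\beta)\}=0.
\end{equation}
\item[Step 2.] Given $\beta$, sort the sample by $m(x_i;\beta)$, breaking ties by label. The donor $j(1)$ of $j\in A_M$ is the first respondent to its left or the first to its right, whichever is closer in $m(\cdot\,;\beta)$; a draw goes to the left. Put
\begin{equation}\label{eq:pmm}
\hat\mu_{\pmm}(\beta)=\sum W_i(\beta)y_i,\qquad
W_i(\beta)=\delta_i\Big(\omega_i+\sum_{j\in A_M:\,j(1)=i}\omega_j\Big).
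\end{equation}
The estimator of $\mu$ is $\hat\mu_{\pmm}(\hat\beta)$.
\end{description}

In the notation of Yang and Kim (2017), $W_i(\beta)=\omega_i\delta_i(1+k_{\beta,i})$. A dot denotes differentiation in $\beta$, and their choice $g=\dot m$ is least squares. We write $m_i,\dot m_i,g_i,\dot g_i$ for the values at $(x_i,\beta^*)$, and put $\sigma_i^2=\sigma^2(x_i)$ and $\beta_h=\beta^*+n^{-1/2}h$.

\section*{3. Main Result}

\subsection*{3.1 Matching with a nonrandom parameter}

We begin with the conditions on the model and the design.

\begin{assumption}\label{a:model}
For some $\kappa>0$: (i) $E(|e|^{2+\kappa}\mid x)$ is bounded; (ii) on a neighborhood of $\beta^*$, $m$ and $g$ are continuously differentiable in $\beta$, and $m,\dot m,g,\dot g$ are bounded in norm by a function $H(x)$ with $E\{H(x)^{2+\kappa}\}<\infty$; (iii) $\tau=E\{p(x)g(x;\beta^*)\dot m(x;\beta^*)^\T\}$ is nonsingular, $\hat\beta$ solves (\ref{eq:score}) with probability tending to one, and $n^{1/2}(\hat\beta-\beta^*)=\tau^{-1}S_N(\beta^*)+o_p(1)$.
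\end{assumption}

\begin{assumption}\label{a:design}
(i) Given $x_1,\ldots,x_N$, the sample $A$ is independent of $(y_i,\delta_i)_{i\le N}$; (ii) $n/N\to0$, and $C_1\le N\pi_i/n\le C_2$ for positive constants $C_1,C_2$; (iii) with $\bar m=N^{-1}\sum_{i=1}^Nm_i$, the error $M_N=n^{1/2}(\sum\omega_im_i-\bar m)$ converges in distribution to $\N(0,V^m)$.
\end{assumption}

Assumption \ref{a:model}(ii) justifies Taylor expansions that the original sketch also makes. Assumption \ref{a:design}(iii) is the usual design central limit theorem, stated for $m_i$ because that is where both proofs use it. The sampling indicators may be dependent, and $m(x;\beta^*)$ need not have a density. The next assumption defines the components of the variance.

\begin{assumption}\label{a:limits}
Let $\gamma_2=E\{\dot m(x;\beta^*)\}$. There are constants $\gamma_1,\gamma_3,V^e$ and a nonsingular $V_s$ such that, for every bounded nonrandom sequence $h=h_N$ and with $W_i=W_i(\beta_h)$, in probability,
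\begin{align*}
\sum\omega_i\dot m_i&\to\gamma_2, &
\sum\omega_i\delta_ig_i\dot m_i^\T&\to\tau, &
n\sum\omega_i^2\delta_i\sigma_i^2g_ig_i^\T&\to V_s,\\
\sum W_i\dot m_i&\to\gamma_3, &
n\sum W_i\omega_i\sigma_i^2g_i&\to\gamma_1, &
n\sum W_i^2\sigma_i^2&\to V^e.
\end{align*}
\end{assumption}

These averages involve neither the outcomes nor $\hat\beta$. Yang and Kim (2017) use the limits $V_s$, $\gamma_1$ and $V^e$ along local sequences at the end of their Section A3. They write population sums; we write the corresponding sample sums, since only sampled units are matched. The limit $\gamma_3$ is new, and is proportional to $\gamma_1$ under condition (\ref{eq:eff}) below. Proposition \ref{p:srs} establishes all six limits in a standard case.

\begin{theorem}\label{t:1}
Let Assumptions \ref{a:mar}--\ref{a:limits} hold, and put $V_1=V^m+V^e$ and $b=\gamma_2-\gamma_3$. For every bounded nonrandom sequence $h=h_N$, in distribution,
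\begin{equation}\label{eq:joint}
\begin{pmatrix}n^{1/2}\{\hat\mu_{\pmm}(\beta_h)-\mu\}-b^\T h\\ S_N(\beta^*)\end{pmatrix}
\to\begin{pmatrix}Z_1\\Z_2\end{pmatrix}\sim
\N\left\{0,\begin{pmatrix}V_1&\gamma_1^\T\\ \gamma_1&V_s\end{pmatrix}\right\}.
\end{equation}
\end{theorem}

The case $h=0$ is the limit theorem for a known predictive mean.

\subsection*{3.2 Matching with the estimated parameter}

The following condition is used only to avoid rounding.

\begin{assumption}[Smooth component]\label{a:smooth}
There are $c\in(0,1]$ and a conditional density $f$ such that $\pr(e\in B\mid x)\ge c\int_Bf(t\mid x)\,dt$ for all Borel sets $B$, and
\[
\int\{f^{1/2}(t+s\mid x)-f^{1/2}(t\mid x)\}^2dt\le J(x)s^2\quad(s\in\mathbb R),
\]
where $E\{J(x)|\dot m(x;\beta^*)|^2\}<\infty$.
\end{assumption}

This holds with $c=1$ if the additive model $y=m(x;\beta)+e$ has finite Fisher information for $\beta$. That is the usual condition for an additive model to be regular, and Yang and Kim (2017) assume a regular model. It also holds whenever the law of $e$ given $x$ dominates a fixed positive multiple of Lebesgue measure on an interval of fixed length: take $f$ to be a smooth bump. Outcomes with atoms are therefore allowed.

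For $\eta>0$, let $\bar\beta_\eta$ be a point of $\eta n^{-1/2}\mathbb Z^d$ nearest to $\hat\beta$. Define
\begin{gather}
\Lambda=\tau^{-1}V_s(\tau^{-1})^\T,\qquad \Delta=\tau^\T V_s^{-1}\gamma_1-\gamma_3,\nonumber\\
V=V_1-\gamma_1^\T V_s^{-1}\gamma_1+(\gamma_2+\Delta)^\T\Lambda(\gamma_2+\Delta).\label{eq:V}
\end{gather}

\begin{theorem}\label{t:2}
Let Assumptions \ref{a:mar}--\ref{a:limits} hold.
\begin{itemize}
\item[(i)] If Assumption \ref{a:smooth} also holds, then $n^{1/2}\{\hat\mu_{\pmm}(\hat\beta)-\mu\}\to\N(0,V)$ in distribution.
\item[(ii)] With or without Assumption \ref{a:smooth}, for every $\eta>0$,
\[
n^{1/2}\{\hat\mu_{\pmm}(\bar\beta_\eta)-\mu\}-n^{1/2}b^\T(\bar\beta_\eta-\hat\beta)\to\N(0,V)
\]
in distribution. The subtracted term is at most $|b|d^{1/2}\eta/2$ in absolute value, so the rounded estimator has the limit $\N(0,V)$ as $n\to\infty$ and then $\eta\to0$.
\item[(iii)] If, for a constant $\lambda>0$,
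\begin{equation}\label{eq:eff}
n\omega_i\sigma_i^2g_i=\lambda\dot m_i\quad(i\in A),
\end{equation}
then $\Delta=0$, and $V$ equals the variance $V_2=V_1-\gamma_1^\T V_s^{-1}\gamma_1+\gamma_2^\T\Lambda\gamma_2$ of Yang and Kim (2017).
\end{itemize}
\end{theorem}

With equal inclusion probabilities, (\ref{eq:eff}) holds for $g=\dot m/\sigma^2$, and for $g=\dot m$ when $\sigma^2(x)$ is constant.

\subsection*{3.3 Comparison with the original statement}

The original sketch tilts the law of the data by $\exp\{h^\T\tau^\T V_s^{-1}S_N(\beta^*)\}$ and treats the tilted regression function as $m(x;\beta_h)$. Its display (A6) accordingly gives $n^{1/2}\{\hat\mu_{\pmm}(\beta_h)-\mu\}-\gamma_2^\T h$ a centered limit under the tilted law. By Theorem \ref{t:1} and Le Cam's third lemma, the mean of that limit is
\[
(b-\gamma_2)^\T h+\gamma_1^\T V_s^{-1}\tau h=\Delta^\T h.
\]
Hence $V=V_2$ whenever that display is correct.

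None of our four amendments can be omitted. Section A4 gives the following examples, all of which satisfy Assumptions 1--3 of Yang and Kim (2017).
\begin{enumerate}
\item Under simple random sampling with heteroscedastic normal errors, $V\ne V_2$.
\item Under informative Poisson sampling, the estimator is inconsistent.
\item For a discrete outcome under cluster sampling, Assumptions \ref{a:mar}--\ref{a:limits} hold and $\Delta=0$, but the unrounded estimator has a limit with positive mean.
\item The limit can also have positive mean with normal errors, if Assumption \ref{a:limits} is required only at $h=0$.
\end{enumerate}
The last of these failures does not arise in the following standard setting.

\begin{proposition}\label{p:srs}
Consider simple random sampling under Assumptions \ref{a:mar} and \ref{a:model}(i)--(ii). Suppose that $m(x;\beta)=G(\beta^\T x)$, that $m(x;\beta^*)$ has a density, and that some coordinate of $x$ with a nonzero coefficient in $\beta^*$ has a conditional density given the others. Then the six limits in Assumption \ref{a:limits} exist and do not depend on the sequence $h_N$.
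\end{proposition}

\section*{4. Discussion}

The limit in Theorem \ref{t:2} is the law of $Z_1+b^\T\tau^{-1}Z_2$. Estimating $\beta$ thus acts on the limit as it would for a smooth estimator with gradient $b$. The vector $b$ is the limiting weighted difference in $\dot m$ between the nonrespondents and their donors. If matching on $m$ also balances $\dot m$, then $V=V_1$.

We have not studied replication variance estimation. Nor do we settle whether rounding can be dropped for purely discrete outcomes under particular designs, such as simple random sampling. Example 3 shows that it cannot be dropped for all the designs considered here.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{A1 Proof for Theorem 1}

Let $\X=\sigma(x_1,\ldots,x_N,A)$ and $\G=\sigma(\X,\delta_1,\ldots,\delta_N)$, and let $C$ denote constants not depending on $N$. By Assumptions \ref{a:mar} and \ref{a:design}(i), the $\delta_i$ are independent given $\X$, with means $p(x_i)$. The $e_i$ are independent given $\G$, each with its law given $x_i$. Also $C^{-1}\le n\omega_i\le C$, and for $\phi\ge0$,
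\begin{equation}\label{eq:HT}
E\sum\omega_i\phi(x_i,y_i)=E\phi(x,y).
\end{equation}
Taking $\phi=H^{2+\kappa}$ shows that $\max H(x_i)=o_p(n^{1/2})$. Since the limit $\tau$ in Assumption \ref{a:limits} is nonzero, $\pr(A_R=\emptyset)\to0$. On that event, sums involving donors are read as zero.

\begin{lemma}\label{l:runs}
Uniformly over nonrandom $\beta$ near $\beta^*$, for $q\ge1$ and $\phi\ge0$,
\begin{gather}
E\Big[n^{-1}\sum\{nW_i(\beta)\}^q\phi(x_i)\Big]\le C_qE\phi(x),\label{eq:mom}\\
E\Big\{\sum_{j\in A_M}|m(x_{j(1)};\beta)-m(x_j;\beta)|\ \Big|\ \X\Big\}\le C\max H(x_i).\label{eq:dist}
\end{gather}
\end{lemma}

\noindent\emph{Proof.}
Given $\X$, the sorted sample is fixed. For a gap between consecutive units, let $L$ count the nonrespondents whose donor lies on the other side of the gap. Each of them belongs to one of the two runs of nonrespondents that start at the gap. Either run has length at least $l$ with probability at most $(1-\epsilon)^l$, so $E(L^q\mid\X)\le C_q$.

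A unit with adjacent counts $L$ and $L'$ has $nW_i\le C(1+L+L')$. With (\ref{eq:HT}), this gives (\ref{eq:mom}). The sum in (\ref{eq:dist}) is the sum over gaps of $L$ times the length of the gap, and these lengths add up to at most $2\max H(x_i)$. \hfill$\square$

\medskip
Because $n^{1/2}(\mu-\bar m)=O_p\{(n/N)^{1/2}\}=o_p(1)$, we may replace $\mu$ by $\bar m$ in both theorems. With $W_i=W_i(\beta_h)$, put
\begin{equation}\label{eq:T}
T_N(h)=n^{1/2}\{\hat\mu_{\pmm}(\beta_h)-\bar m\}
=M_N+n^{1/2}\sum W_ie_i+n^{1/2}\sum(W_i-\omega_i)m_i.
\end{equation}

For the last term, write $n^{1/2}m_i=n^{1/2}m(x_i;\beta_h)-h^\T\dot m_i+\zeta_N(x_i)$. The remainder $\zeta_N$ tends to zero pointwise and is bounded by $CH$, so $E|\zeta_N(x)|\to0$. Its contribution is $o_p(1)$ by (\ref{eq:HT}) and (\ref{eq:mom}). The contribution of $n^{1/2}m(x_i;\beta_h)$ is
\[
n^{1/2}\sum_{j\in A_M}\omega_j\{m(x_{j(1)};\beta_h)-m(x_j;\beta_h)\}=o_p(1)
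\]
by (\ref{eq:dist}). The last term of (\ref{eq:T}) is therefore $h^\T\sum(\omega_i-W_i)\dot m_i+o_p(1)=b^\T h+o_p(1)$.

The middle term of (\ref{eq:T}) and $S_N(\beta^*)$ form the vector $\sum a_ie_i$, where $a_i=n^{1/2}(W_i,\omega_i\delta_ig_i^\T)^\T$ is $\G$-measurable. By Assumption \ref{a:limits}, (\ref{eq:HT}) and (\ref{eq:mom}),
\[
\sum\sigma_i^2a_ia_i^\T=\begin{pmatrix}V^e&\gamma_1^\T\\ \gamma_1&V_s\end{pmatrix}+o_p(1),\qquad
\sum E(|a_ie_i|^{2+\kappa}\mid\G)=O_p(n^{-\kappa/2}).
\]
Apply Lyapunov's theorem along subsequences on which both sums converge almost surely. It shows that the characteristic function of $\sum a_ie_i$ given $\G$ converges in probability to that of the centered normal law with this covariance. Since $M_N$ is $\G$-measurable, $M_N$ and $\sum a_ie_i$ converge jointly to independent limits. This proves (\ref{eq:joint}).

\section*{A2 Proof for Theorem 2}

Put $\hat h=n^{1/2}(\hat\beta-\beta^*)$, $Q=[-\eta/2,\eta/2]^d$ and $Y=Z_1+b^\T\tau^{-1}Z_2$. The variance of $Y$ is $V_1+2b^\T\tau^{-1}\gamma_1+b^\T\Lambda b$. This equals (\ref{eq:V}), because $\gamma_2+\Delta=b+\tau^\T V_s^{-1}\gamma_1$.

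\subsection*{Part (i)}

Fix a closed set $F\subset\mathbb R$, a radius $K$ and $\eta\in(0,1)$.

\medskip\noindent\textbf{Step 1: shift the outcomes.}
By Assumption \ref{a:smooth}, we can generate the errors together with Bernoulli$(c)$ labels $\xi_i$, so that given $\G$ the pairs $(\xi_i,e_i)$ are independent and $e_i$ has density $f(\cdot\mid x_i)$ when $\xi_i=1$. Put
\[
v_i=c^{-1}\xi_i\dot m_i,\qquad y_i^u=y_i+n^{-1/2}v_i^\T u\qquad(i\in A,\ u\in Q).
\]
A superscript $u$ marks a statistic computed from the shifted outcomes. Total variation distance is at most Hellinger distance, and squared Hellinger distance is subadditive over independent coordinates. Given $\G$ and the labels, the laws of the shifted and original outcomes are thus within $\{n^{-1}\sum J(x_i)(v_i^\T u)^2\}^{1/2}$ in total variation. By (\ref{eq:HT}), this has mean at most $C\eta$. Consequently the events
\[
\mathcal B^u=\{S_N^u(\hat\beta^u)=0,\ |\hat h^u|<K,\ T_N^u(\hat h^u)\in F\}
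\]
satisfy
\begin{equation}\label{eq:avg}
\pr(\mathcal B^0)\le C\eta+\eta^{-d}\int_Q\pr(\mathcal B^u)\,du,
\end{equation}
where $C$ depends on neither $K$ nor $\eta$.

\medskip\noindent\textbf{Step 2: solve for the shift.}
At a given $h$ the matches do not depend on the outcomes, so both statistics are affine in $u$:
\[
T_N^u(h)=T_N(h)+u^\T\sum W_i(\beta_h)v_i,\qquad
S_N^u(\beta_h)=S_N(\beta_h)+\tau_N(h)u,
\]
where $\tau_N(h)=\sum\omega_i\delta_ig(x_i;\beta_h)v_i^\T$. When $\tau_N(h)$ is invertible, $\beta_h$ solves the shifted equation exactly when $u$ equals
\[
u_N(h)=-\tau_N(h)^{-1}S_N(\beta_h).
\]

Since $E(v_i\mid\G)=\dot m_i$, Assumption \ref{a:limits} and Chebyshev's inequality given $\G$ yield, for fixed $h$,
\[
\sum W_i(\beta_h)v_i=\gamma_3+o_p(1),\qquad \tau_N(0)=\tau+o_p(1),\qquad \sum\omega_i\delta_i\dot g_ie_i=o_p(1).
\]
Indeed, the conditional variances are at most $C\sum W_i^2H(x_i)^2$, $Cn^{-2}\sum H(x_i)^4$ and $Cn^{-2}\sum H(x_i)^2$, and each is $o_p(1)$. Uniformly in $|h|<K$, the derivative of $\tau_N(h)$ is $O_p(n^{-1/2})$, and
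\[
\frac{\partial S_N(\beta_h)}{\partial h^\T}
=\sum\omega_i\delta_i\big[\dot g(x_i;\beta_h)\{y_i-m(x_i;\beta_h)\}-g(x_i;\beta_h)\dot m(x_i;\beta_h)^\T\big]
=-\tau+o_p(1).
\]
For the last equality, replace $\beta_h$ by $\beta^*$. The supremum of the error has mean tending to zero, by (\ref{eq:HT}) and dominated convergence with envelope $CH(H+|e|)$. Hence, uniformly in $|h|<K$,
\begin{equation}\label{eq:u}
u_N(h)=h-\tau^{-1}S_N(\beta^*)+o_p(1),\qquad \partial u_N(h)/\partial h^\T=I_d+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 3: change variables.}
By (\ref{eq:u}), with probability tending to one, $u_N$ is a diffeomorphism of the ball $|h|<K$ onto its image, with Jacobian at most $1+\eta$. On that event, $\mathcal B^u$ implies $u=u_N(\hat h^u)$. Fubini's theorem and the substitution $u=u_N(h)$ give
\begin{equation}\label{eq:cv}
\int_Q\pr(\mathcal B^u)\,du\le(1+\eta)\int_{|h|<K}\pr\{u_N(h)\in Q,\ T_N^{u_N(h)}(h)\in F\}\,dh+o(1).
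\end{equation}

In the integrand $h$ is nonrandom. By Theorem \ref{t:1} and Step 2, the pair $\{u_N(h),T_N^{u_N(h)}(h)\}$ converges in distribution to
\[
(U_h,\ Z_1+b^\T h+\gamma_3^\T U_h)=(U_h,\ Y+\gamma_2^\T U_h),\qquad U_h=h-\tau^{-1}Z_2.
\]
The set $Q\times F$ is closed. By the portmanteau theorem and the reverse Fatou lemma, the upper limit of the integral on the right of (\ref{eq:cv}) is at most
\[
\int_{\mathbb R^d}\pr(U_h\in Q,\ Y+\gamma_2^\T U_h\in F)\,dh=\int_Q\pr(Y+\gamma_2^\T u\in F)\,du.
\]
Together with (\ref{eq:avg}) and Assumption \ref{a:model}(iii), this gives
\[
\limsup\pr\{T_N(\hat h)\in F\}\le\pr(|\tau^{-1}Z_2|\ge K)+C\eta+\frac{1+\eta}{\eta^d}\int_Q\pr(Y+\gamma_2^\T u\in F)\,du.
\]
Let $K\to\infty$ and $\eta\to0$. Since $F$ is closed, we obtain $\limsup\pr\{T_N(\hat h)\in F\}\le\pr(Y\in F)$. Thus $T_N(\hat h)\to Y$ in distribution.

\subsection*{Part (ii)}

This is Le Cam's discretization device. Put $R_N(h)=T_N(h)-b^\T(h-\hat h)$. By Theorem \ref{t:1}, $\{R_N(h_N),\hat h\}\to(Y,\tau^{-1}Z_2)$ in distribution for bounded nonrandom $h_N$. The vector $\bar h=n^{1/2}(\bar\beta_\eta-\beta^*)$ lies in $h_N^0+\eta\mathbb Z^d$ for a nonrandom $h_N^0\in Q$. Arguing along subsequences, we may suppose that $h_N^0$ converges. For an open set $O\subset\mathbb R$,
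\[
\pr\{R_N(\bar h)\in O\}\ge\sum_{k\in\mathbb Z^d}\pr\{R_N(h_N^0+\eta k)\in O,\ \hat h-h_N^0-\eta k\in\mathrm{int}\,Q\}.
\]
The limit $\tau^{-1}Z_2$ has a density, so it avoids the boundaries of the limiting cells. The portmanteau theorem and Fatou's lemma give $\liminf\pr\{R_N(\bar h)\in O\}\ge\pr(Y\in O)$, as required.

\subsection*{Part (iii)}

Substituting (\ref{eq:eff}) into Assumption \ref{a:limits} gives $\gamma_1=\lambda\gamma_3$ and $V_s=\lambda\tau^\T$. Hence $\Delta=0$.

\section*{A3 Proof for Proposition 1}

The sampled units are independent and identically distributed, so the law of large numbers gives the first three limits. Each coordinate of the other three has the form $\Phi_N(\beta)=n^{-1}\sum\{nW_i(\beta)\}^q\phi(x_i)$, with $q\in\{1,2\}$ and $\phi$ integrable. By (\ref{eq:mom}) and approximation in $L^1$, we may take $\phi$ bounded and continuous.

At $\beta^*$ we use the local Poisson argument of Penrose and Yukich (2003). Condition on two sampled units, and magnify the other predictive means by $n$ around each of their two values. By Lebesgue's differentiation theorem, for almost every pair the two configurations converge to independent homogeneous Poisson processes marked by $\delta$, with respondents at positive intensity. The weight $nW_i$ is an almost surely continuous function of the configuration around unit $i$, and its powers are uniformly integrable by (\ref{eq:mom}). Therefore $E\Phi_N(\beta^*)\to\ell$ and $E\Phi_N(\beta^*)^2\to\ell^2$ for some $\ell$, and $\Phi_N(\beta^*)\to\ell$ in probability.

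Now let $\beta_N\to\beta^*$. We use $L^1$ continuity of densities, which plays a similar role in Galvao et al.\ (2026). Change the distinguished coordinate of $x_i$ to obtain $x_i'$ with $\beta^{*\T}x_i'=\beta_N^\T x_i$. Matching the $x_i$ at $\beta_N$ is the same as matching the $x_i'$ at $\beta^*$. By (\ref{eq:mom}), replacing $\phi(x_i)$ by $\phi(x_i')$ changes $\Phi_N(\beta_N)$ by $o_p(1)$.

Translation and dilation are continuous in $L^1$, so the law of $(x',\delta)$ converges in total variation to that of $(x,\delta)$. The modified sample can thus be coupled with a sample from the original law so that only $o_p(n)$ units differ. Replacing one unit alters at most six weights. By the Cauchy--Schwarz inequality and (\ref{eq:mom}), the two averages differ by $o_p(1)$. Hence $\Phi_N(\beta_N)\to\ell$ in probability.

\section*{A4 Counterexamples}

In each example $n/N\to0$, and $m(x;\beta^*)$ is uniform on an interval and independent of $\delta$. The design is a simple random sample of units or of triples, or a Poisson sample, so the Horvitz--Thompson estimator is asymptotically normal. The estimator $\hat\beta$ is asymptotically linear and normal. The conditions that Yang and Kim (2017) place on $S_N$ and $\hat\beta$ under their tilted laws then follow by contiguity.

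\medskip\noindent\textbf{Example 1: the variance.}
Take simple random sampling, $x$ uniform on $[-1,1]$, $m(x;\beta)=\beta x$, $\beta^*=1$, $g=x$, $p=1/2$ and $e\mid x\sim\N(0,2+x)$. Assumptions \ref{a:mar}--\ref{a:smooth} hold, by Proposition \ref{p:srs}. Almost surely the matches are the same for all $\beta\ne0$, so the limiting variance is $V_1$. Here $\gamma_2=0$ and $V_s=1/3$. Since $x(2+x)$ is Lipschitz on $[-1,1]$, (\ref{eq:dist}) gives $\gamma_1=E\{x(2+x)\}=1/3$. Thus $V_2=V_1-1/3$.

\medskip\noindent\textbf{Example 2: informative sampling.}
In Example 1, take instead $e\sim\N(0,1)$ independent of $x$, and Poisson sampling with $\pi_i=(n/N)\{1+\sign(e_i)/2\}$. Lemma \ref{l:runs} still holds, because the $\delta_i$ are independent of everything else. Given $\G$ and the errors of the nonrespondents, the errors of the sampled respondents are independent with mean $E|e|/2$. Hence $\sum_{j\in A_M}\omega_je_{j(1)}$ has conditional mean $E|e|/4+o_p(1)$ and conditional variance $O_p(n^{-1})$. The rest of $\hat\mu_{\pmm}(\hat\beta)-\mu$ is $o_p(1)$, so this difference converges in probability to $E|e|/4>0$.

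\medskip\noindent\textbf{Example 3: a discrete outcome.}
Let $x=(z,t)$ have independent coordinates, uniform on $[0,1]$ and on $\{-1,0,1\}$. Call $t$ the type. Let $p=1/2$ for type $0$ and $p=1$ otherwise. For $t\ge0$, let $e=\pm1$ with equal probabilities. For $t=-1$, let $e=-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. Then $\sigma^2(x)=1$.

The mean error $\bar e$ of the respondents has a unique form $a+a'\sqrt2$ with rational $a,a'$. It therefore determines the sign $s(\bar e)$ of
\[
D_N'=n^{-1/2}|A_R|(a-a'\sqrt2)=n^{-1/2}\Big(\sum_{i\in A_R:\,t_i\ge0}e_i-\sum_{i\in A_R:\,t_i=-1}e_i\Big),
\]
with $\sign(0)=1$. We construct a model and a design in which this sign selects the donors.

Let $n$ run through multiples of $3$ so sparse that the sets $\Gamma_n=\{\beta:n^{-1}<|\beta|<n^{-1/4}\}$ are disjoint. Take $m(x;\beta)=z+\beta+r_t(\beta)$, $\beta^*=0$, $g=\dot m$ and $r_0=0$. For each of the finitely many possible values $w\in\Gamma_n$ of $\bar e$, give $r_{-s(w)}$ a smooth nonnegative bump equal to $\rho_n$ on $[w-\rho_n,w+\rho_n]$. Choose disjoint supports inside $\Gamma_n$ first. Then choose $\rho_n>0$ so small that the bumps and their first two derivatives are bounded by $n^{-3}$. Set $r_{\pm1}=0$ elsewhere. The model is twice continuously differentiable and $S_N$ is strictly decreasing. With probability tending to one, $\bar e\in\Gamma_n$, and then the root $\hat\beta$ lies in $[\bar e-\rho_n,\bar e]$.

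Partition the population into triples, using only $x$. Take $N$ so large that, with probability tending to one, all but a fraction $o(n^{-1})$ of the triples have types $0,1,-1$ in increasing order of $z$ and a range of $z$ below $\rho_n/3$. Draw a simple random sample of $n/3$ triples. With probability tending to one, all sampled triples are of this kind and lie more than $2n^{-3}$ apart. For $|\beta|<n^{-1/4}$, every nonrespondent then has its donor in its own triple. Assumptions \ref{a:mar}--\ref{a:limits} follow, with $\gamma_1=\gamma_2=\gamma_3=1$, $\tau=V_s=5/6$, $V^e=4/3$ and $\Delta=0$.

At $\hat\beta$, type $-s(\bar e)$ is displaced by $\rho_n$, so every donor has type $s(\bar e)$. Let $e_+$ and $e_-$ be the errors of types $1$ and $-1$ in a triple. The donated error is
\[
(e_++e_-)/2+\sign(D_N')(e_+-e_-)/2.
\]
Let $D_N$ be $n^{-1/2}$ times the sum of $e_+-e_-$ over the triples with a nonrespondent. Then
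\[
n^{1/2}\{\hat\mu_{\pmm}(\hat\beta)-\mu\}=Y_N'+\sign(D_N')D_N/2+o_p(1),
\]
where $Y_N'$ is $M_N$ plus a linear combination of the errors with $\G$-measurable coefficients. As in Section A1, $(Y_N',D_N,D_N')$ has a centered normal limit $(Y',D,D')$, and $\mathrm{cov}(D,D')=1/3$. The limit of the standardized estimator has mean $E\{\sign(D')D\}/2>0$.

\medskip\noindent\textbf{Example 4: limits only at $h=0$.}
Modify Example 3 by taking $\rho_n=\exp(-n^2)$, $e\mid x\sim\N(0,2+t)$ and $g=1$. Let $r_t(\beta)=\exp(-\beta^{-2})$ if $t\beta<0$, and $r_t(\beta)=0$ otherwise. With probability tending to one, all donors have type $1$ at $\beta=0$, so the six limits exist at $h=0$, while at $\hat\beta$ they have type $\sign(\hat\beta)=\sign(\bar e)$. The last display holds with $D_N'=n^{-1/2}\sum\delta_ie_i$. Again $\mathrm{cov}(D,D')=1/3$, and the limit has positive mean.

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 1pt \parsep 0pt}
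\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} \textbf{74}, 235--267.
\item Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} \textbf{84}, 781--807.
\item Andreou, E. and Werker, B. J. M. (2012). An alternative asymptotic analysis of residual-based statistics. \emph{Review of Economics and Statistics} \textbf{94}, 88--99.
\item Boos, D. D. (1985). A converse to Scheff\'e's theorem. \emph{Annals of Statistics} \textbf{13}, 423--427.
\item Chen, J. and Shao, J. (2000). Nearest neighbor imputation for survey data. \emph{Journal of Official Statistics} \textbf{16}, 113--131.
\item Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.
\item Jeganathan, P. (1987). Strong convergence of distributions of estimators. \emph{Annals of Statistics} \textbf{15}, 1699--1708.
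\item Little, R. J. A. (1988). Missing-data adjustments in large surveys. \emph{Journal of Business \& Economic Statistics} \textbf{6}, 287--296.
\item Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Annals of Applied Probability} \textbf{13}, 277--303.
\item Rubin, D. B. (1986). Statistical matching using file concatenation with adjusted weights and multiple imputations. \emph{Journal of Business \& Economic Statistics} \textbf{4}, 87--94.
\item Yang, S. and Kim, J. K. (2017). Predictive mean matching imputation in survey sampling. arXiv:1703.10256.
\item Yang, S. and Kim, J. K. (2020). Asymptotic theory and inference of predictive mean matching imputation using a superpopulation model framework. \emph{Scandinavian Journal of Statistics} \textbf{47}, 839--861.
\item Zeng, Y., Tong, G., Tong, J., Lu, H., Mukherjee, B. and Li, F. (2026). Where to weight? Estimating population causal effects with weighted double score matching in complex surveys. arXiv:2610.25870.
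\end{list}

\end{document}
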